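# Conflict-Free Parallel SGD with Optimal Example Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each training example touches few parameter blocks, stochastic gradient descent (SGD) can process examples with disjoint blocks in parallel. Standard schedulers of this kind ignore the gradients. Serial SGD, in contrast, converges much faster when past gradients are used to order the examples. In this work, we determine how much of this acceleration is compatible with conflict-free execution. Consider a smooth, strongly convex bipartite problem with fixed block dimension and condition number. Let each block occur in $\Delta$ examples, and allow $(1+\varepsilon)\Delta$ parallel rounds per epoch. We show that the optimal error after $K\gtrsim\log\Delta$ epochs is
$$\Theta\!\left(\frac{\log(2+\min\{\Delta,1/\varepsilon\})}{\Delta^2K^2}\right).$$
Every gradient-oblivious scheduler has error $\Omega(1/(\Delta K^2))$ for large $K$. Our upper bounds extend to non-convex objectives and to general sparse problems.

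**Keywords:** Parallel SGD · Example Ordering · Discrepancy Theory

## 1 Introduction

Conflict-free SGD is a form of parallel training in which simultaneous updates never touch the same parameters. It needs neither locks nor gradient aggregation, and it produces the iterates of a serial run. It is used for matrix factorization [8, 19], for general sparse learning [17], and for training many models that move between data shards [15].

For serial SGD, the order of the examples changes the convergence rate. With $\Delta$ examples and many epochs $K$, random reshuffling has error $\tilde\Theta(1/(\Delta K^2))$ on strongly convex problems [14, 18]. Gradient Balancing (GraB) [13] achieves $\tilde O(1/(\Delta K)^2)$ by keeping the prefix sums of the centered gradients small. No order does better, up to logarithmic and dimension factors [4].

The work nearest to ours is [6]. It asks whether such orders can be combined with parallel training, and answers yes when all workers average their gradients into one update. To our knowledge, the question has remained unresolved for conflict-free updates. The difficulty is that an example holds a position in the order of every block that it touches. All these orders must be balanced at once, and they must fit into few parallel rounds. We resolve the question with matching upper and lower bounds.

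### 1.1 Our Contributions

We propose two schedulers based on Conflict-Free Balancing (CFB). The first, CFB-Split, schedules a bipartite problem in exactly $\Delta$ rounds, so that no block is ever idle. Its error is $O(\log\Delta/(\Delta K)^2)$. The second, CFB-Fold, uses $(1+\varepsilon)\Delta$ rounds and replaces $\log\Delta$ by $\log(2+1/\varepsilon)$. It also handles any problem in which examples touch a bounded number of blocks. None of these bounds depends on the number of blocks.

We then show that the logarithms are necessary, even if the schedules and step sizes are chosen with full knowledge of the objective. On our hard instance, serial SGD has error $O(1/(\Delta K)^2)$. The logarithm is therefore a cost of parallelism. It arises because a sequence of perfect matchings can encode a point set in the unit square, and no such set is perfectly uniform.

### 1.2 Related Work

The sparse model that we use is that of Hogwild! [16], which tolerates conflicts. DSGD [8] and Jellyfish [19] avoid conflicts by grouping the examples into strata. Cyclades [17] samples a random order and extracts its parallelism. These schedules do not depend on the gradients.

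The ordering problem behind GraB is the herding, or Steinitz, problem [9, 11]. In the parallel herding problem of [6], each worker may permute its examples freely, and one global prefix sum is controlled. Conflicts do not arise there. The lower bound of [4] holds for all serial orders with a constant step size, so it cannot detect a cost of parallelism.

Our proofs use several known ideas. Recursive splitting is a classical way to edge-color bipartite multigraphs [7]. It has been used to spread packet counts evenly in switch scheduling [20]. Our rounding follows Beck and Fiala [3], with the moving set of fractional variables of [2], the decorrelated random steps of [1], and the removal of large eigenvectors as in [12]. The folding of a signed sequence into a better order is from [5, 11]. Our convergence proof adapts the stale-gradient analysis of [13]. The lower bound uses a piecewise quadratic loss, as in [4, 18], and a theorem of Halász [10].

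## 2 Setting

The parameter $x=(x_v)_{v\in V}$ consists of $n$ blocks $x_v\in\mathbb R^d$. Each example $e\in E$ has a loss $f_e$ that depends only on a nonempty set $V_e$ of at most $r$ blocks. Let $E_v=\{e:v\in V_e\}$. We take $|E_v|=\Delta\ge2$ for all $v$, and minimize
$$F(x)=\frac1\Delta\sum_{e\in E}f_e(x),\qquad F^*=\inf F>-\infty .$$
The problem is *bipartite* if the sets $V_e$ are the edges of a bipartite multigraph.

A *schedule* is an ordered partition $M_1,\dots,M_R$ of $E$ into rounds, possibly empty, such that the examples in a round have disjoint sets of blocks. Every schedule has $R\ge\Delta$. Table 1 collects the notation. Norms are Euclidean, and $c,C$ denote positive absolute constants.

**Table 1.** Notation

| Symbol | Description |
|---|---|
| $n,\ d$ | Number of blocks, dimension of a block |
| $r$ | Maximum number of blocks per example |
| $\Delta$ | Number of examples per block |
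| $R,\ K$ | Rounds per epoch, number of epochs |
| $\varepsilon\in[0,1]$ | Allowed slack, $R\le(1+\varepsilon)\Delta$ |
| $\Gamma$ | $\min\{\Delta,1/\varepsilon\}$, equal to $\Delta$ if $\varepsilon=0$ |
| $\eta_k,\ h_k$ | Step size in epoch $k$, and $h_k=\eta_k\Delta$ |

Epoch $k$ starts from $x_0=x^{k-1}$, chooses a schedule, computes
$$x_t=x_{t-1}-\eta_k\sum_{e\in M_t}\nabla f_e(x_{t-1}),\qquad t=1,\dots,R,\tag{1}$$
and sets $x^k=x_R$. We use block versions of the assumptions in [4, 13].

**Assumption 1.** Every $f_e$ is $L$-smooth.

**Assumption 2.** $\|\nabla_vf_e(x)-\nabla_vF(x)\|\le\sigma$ for all $x$, $v$ and $e\in E_v$.

**Assumption 3.** $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$, where $0<\mu\le L$.

Assumption 3 holds when $F$ is $\mu$-strongly convex. We use it only where stated.

*Remark 1.* A problem with maximum degree $\Delta$ can be made regular by adding examples with zero loss. In the bipartite case we first equalize the two sides, which at most doubles $n$. If all block gradients have norm at most $G$, the padded problem satisfies Assumption 2 with $\sigma=2G$.

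### 2.1 Performance Metric

We measure the error per block,
$$\delta(x)=\frac{F(x)-F^*}{n},\qquad\delta_k=\delta(x^k).$$

We also need a measure of the quality of one schedule. A *family* consists of vectors $z_e\in\mathbb R^{nd}$, with $z_e$ supported on the blocks $V_e$. We write $z_{e,v}$ for the block $v$ of $z_e$, and $z(A)=\sum_{e\in A}z_e$. A family is *balanced* if $z(E)=0$ and all $\|z_{e,v}\|\le1$. The *herding cost* of a schedule is
$$\frac1{nR}\sum_{t=0}^{R-1}\|z(M_{\le t})\|^2,\qquad M_{\le t}=M_1\cup\dots\cup M_t .$$

## 3 Algorithms

Algorithm 1 gives the training process for any scheduler $\mathcal P$. It uses two operations on families. The operation Center subtracts from each $g_{e,v}$ the mean of these vectors over $e\in E_v$. The operation Clip projects each $g_{e,v}$ onto the ball of radius $\sigma$.

**Algorithm 1.** Conflict-free SGD with scheduler $\mathcal P$

1. Set $g_e\leftarrow\nabla f_e(x^0)$ for all $e$.
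2. For $k=1,\dots,K$:
   - Set $z\leftarrow\text{Center}(\text{Clip}(\text{Center}(g)))$.
   - Obtain a schedule from $\mathcal P$ for the balanced family $z/(2\sigma)$.
   - Run (1), and store in $g_e$ the gradient computed for example $e$.

### 3.1 Conflict-Free Balancing by Splitting (CFB-Split)

The first scheduler divides a regular bipartite multigraph into two regular subgraphs. At each vertex, each subgraph receives nearly its share of the vector sum.

**Algorithm 2.** CFB-Split on a $D$-regular bipartite multigraph $G$

1. If $D=1$, return $G$ as one round.
2. Draw a $\lfloor D/2\rfloor$-regular subgraph $A$ by Lemma 2.
3. Return CFB-Split$(A)$ followed by CFB-Split$(G\setminus A)$.

### 3.2 Conflict-Free Balancing by Folding (CFB-Fold)

The errors of CFB-Split add up over the levels of the recursion. The second scheduler distributes the examples among $m=2^J$ bins by an operation that shrinks earlier errors. In exchange, the bins are only approximately regular.

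**Algorithm 3.** CFB-Fold with $m=2^J$ bins

1. Set $B_1=E$ and $B_2=\dots=B_m=\emptyset$.
2. Repeat $J$ times. Draw $P\subseteq E$ by Lemma 4, and replace the bins by
$$B'_t=(B_{2t-1}\cup B_{2t})\cap P,\qquad B'_{m+1-t}=(B_{2t-1}\cup B_{2t})\setminus P,\qquad1\le t\le m/2 .$$
3. Schedule the bins one after another. In the bipartite case, pad each bin to a regular graph and use CFB-Split. Otherwise, color each bin greedily and order its color classes uniformly at random.

*Remark 2.* It is not enough to apply GraB to a fixed set of strata. Fix a decomposition of $K_{\Delta,\Delta}$ into perfect matchings, with $\Delta$ a power of two. Give $\Delta-1$ blocks the nonconstant rows of a normalized Hadamard matrix, with columns indexed by the matchings, and give the other blocks zeros. Any $t$ of the matchings then have a sum of squared norm $t(\Delta-t)$. Every order of these strata therefore has herding cost $\Omega(\Delta)$.

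## 4 Convergence of CFB-Split and CFB-Fold

We first bound the herding cost and then the optimization error. All proofs are in the appendix.

**Theorem 1.** *For every bipartite problem, balanced family and $\varepsilon\in[0,1]$, one of CFB-Split and CFB-Fold gives a schedule with $R\le(1+\varepsilon)\Delta$ and expected herding cost at most $Cd\log(2+\Gamma/d)$.*

**Theorem 2.** *For every problem and balanced family, CFB-Fold gives a schedule with $R\le Cr\Delta$ and expected herding cost at most $Crd$.*

Both schedulers perform polynomially many linear solves and eigendecompositions, which we take to be exact. We rerun them until the cost is at most twice the stated bound. This takes at most two trials in expectation and makes the bound deterministic.

The number of rounds in Theorem 2 is optimal up to a constant. Take $r+1$ examples, with one block shared by each pair, and repeat each example $\Delta/2$ times. Any two of these $(r+1)\Delta/2$ examples conflict.

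**Theorem 3.** *Suppose that $\mathcal P$ always returns a schedule with $R\le\rho\Delta$ and herding cost at most $H$. Let Assumptions 1 and 2 hold, and set*
$$\bar h=\frac1{8\sqrt\rho L},\qquad\nu=\frac{16\rho HL^2\sigma^2}{\Delta^2}.$$

*(a) With $h_k=\min\{\bar h,(\delta_0/(\nu K))^{1/3}\}$, Algorithm 1 satisfies*
$$\frac1{nK}\sum_{k=0}^{K-1}\|\nabla F(x^k)\|^2\le\frac{32\sqrt\rho L\delta_0}{K}+8\left(\frac{4\sqrt{\rho H}\,L\sigma\delta_0}{\Delta K}\right)^{2/3}.$$

*(b) If Assumption 3 also holds, take $h_k=\frac{8}{\mu(\gamma+(k-\lceil K/2\rceil)_+)}$ with $\gamma=8/(\mu\bar h)$. Then*
$$\delta_K\le\delta_0\exp\left(-\frac{\mu K}{32\sqrt\rho L}\right)+\frac{2^{14}\rho HL^2\sigma^2}{\mu^3\Delta^2K^2}.$$

For fixed $r$ and $d$, Theorems 2 and 3 give the leading terms $(\Delta K)^{-2/3}$ and $(\Delta K)^{-2}$ of GraB. An epoch takes only $O(\Delta)$ rounds, although it contains $\Theta(n\Delta)$ examples.

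## 5 Cost of Parallelism and Advantage over Oblivious Schedules

The next theorem shows that the logarithm in Theorem 1 is present in the optimization error itself.

**Theorem 4.** *For every $\Delta\ge2$ and $\varepsilon\in[0,1]$, there is a $1$-strongly convex bipartite problem with convex losses, $d=4$, $L=3$, $\sigma=2$ and $\delta_0=1/2$ for which the following holds. For all schedules with $R\le(1+\varepsilon)\Delta$, all step sizes $\eta_k\in[0,1/L]$, and every convex combination $\hat x$ of $x^0,\dots,x^K$,*
$$\delta(\hat x)\ge c\,\frac{\min\{\log(2+\Gamma),\,K^2\}}{\Delta^2K^2}.$$

Adding coordinates with a plain quadratic loss extends this to any $d\ge4$. Combining it with Theorems 1 and 3(b) gives our main result.

**Corollary 1.** *Fix $d\ge4$. Consider bipartite problems that satisfy Assumptions 1–3 with $L=3$, $\mu=1$, $\sigma=2$ and $\delta_0\le1/2$. For $K\ge C\log\Delta$, the best worst-case error of (1), with $R\le(1+\varepsilon)\Delta$ and $0\le\eta_k\le1/L$, is*
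$$\Theta\!\left(\frac{\log(2+\min\{\Delta,1/\varepsilon\})}{\Delta^2K^2}\right).$$

*Remark 3.* On the instance of Theorem 4, the blocks on the right stay at zero, and each block on the left evolves separately. Serial SGD can order the examples of each left block by the Steinitz lemma. That lemma orders zero-sum vectors in the unit ball of $\mathbb R^d$ so that all prefix sums have norm at most $d$ [9]. Theorem 3(b), applied to each left block with $\rho=1$ and $H=16$, gives error $O(1/(\Delta K)^2)$ for $K\ge C\log\Delta$.

We call a method *oblivious* if the distribution of its schedules and step sizes depends on the graph but not on the losses. This covers schedules drawn as in [8, 17, 19] with preset step sizes.

**Theorem 5.** *Fix a $\Delta$-regular bipartite multigraph, a horizon $K$, and an oblivious method with $\eta_k\in[0,1/3]$ and any number of rounds. There are losses on this graph, with the constants of Theorem 4, such that*
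$$\mathbb E\,\delta_K\ge c\,\frac{\min\{\Delta,\,K^2\}}{\Delta^2K^2}.$$

For $K\ge C\sqrt\Delta$ and fixed $d$, CFB-Split thus improves on the worst-case error of every oblivious method by a factor of order $\Delta/\log\Delta$. With constant slack, CFB-Fold improves on it by a factor of order $\Delta$.

## 6 Conclusions

We have shown that gradient-based example ordering is compatible with conflict-free parallel SGD. For bipartite problems with fixed block dimension and condition number, we have determined the trade-off between rounds and error up to constants.

Some questions remain. We do not know whether the product of $d$ and the logarithm in Theorem 1 can be replaced by their sum. Our hard instance has several examples on the same pair of blocks, so simple graphs may admit a better bound. Finally, our schedulers store all gradients, as offline GraB does, and are not linear-time. An online version would be needed for large-scale use.

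## A Appendix

### A.1 Method of Analysis

Both schedulers round a point $\xi\in[0,1]^E$ by a random walk. A coordinate is *floating* if it lies in $(0,1)$. A step uses a nonzero direction $y$ supported on floating coordinates. It moves $\xi$ to one of the two endpoints of the segment in which the line $\xi+\mathbb Ry$ meets the cube. The two probabilities are chosen so that the move has mean zero.

Every step fixes at least one coordinate at $0$ or $1$, so there are at most $|E|$ steps. The walk is a martingale, which gives two facts.

- **(W1)** The increments of any linear function of $\xi$ are orthogonal in $L^2$.
- **(W2)** Given the history up to a stopping time, the expected sum of the later squared increments of one coordinate is at most $1/4$.

The sum in (W2) has the same expectation as the conditional variance of a variable in $[0,1]$, which gives the bound. We choose directions with the following lemma.

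**Lemma 1.** *Let $Q$ be a positive semidefinite $N\times N$ matrix, with $N\ge1$, and let $\kappa>0$. On some subspace of codimension less than $N/\kappa$, we have $y^\top Qy\le\kappa\sum_eQ_{ee}y_e^2$.*

**Proof of Lemma 1:** Write $Q=T\tilde QT$, where $T=\operatorname{diag}(\sqrt{Q_{ee}})$ and $\tilde Q$ is positive semidefinite with diagonal entries at most $1$. The trace of $\tilde Q$ is at most $N$, so fewer than $N/\kappa$ eigenvalues exceed $\kappa$. Require $Ty$ to be orthogonal to the corresponding eigenvectors. ∎

### A.2 Herding Cost of CFB-Split and CFB-Fold

Theorems 1 and 2 rest on four lemmas, whose proofs follow those of the theorems. In Lemmas 2 and 3, $G$ is a $D$-regular bipartite multigraph and $\|z_{e,v}\|\le1$. The sum $z(G)$ need not vanish.

**Lemma 2.** *For each integer $1\le D'<D$, there is a random $D'$-regular spanning subgraph $A$ such that $X=z(A)-\frac{D'}Dz(G)$ satisfies $\mathbb EX=0$ and $\mathbb E\|X_v\|^2\le\min\{D,3d\}$ for all $v$.*

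**Lemma 3.** *CFB-Split returns perfect matchings $M_1,\dots,M_D$. For every $t$, the vector $z(M_{\le t})-\frac tDz(G)$ has mean zero, and each of its blocks has second moment at most $Cd\log(2+D/d)$.*

Lemmas 4 and 5 concern a balanced family on any problem. For a set $I$ of bin indices, let $B_I=\bigcup_{t\in I}B_t$. A *dyadic interval of level $j$* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,m\}$. Put $b_j=16rj^2$.

**Lemma 4.** *For any partition $B_1,\dots,B_m$ of $E$, there is a random set $P$, with indicator $\xi$, that has the following properties.*

*(i) For every $v$ and every dyadic interval $I$ of level $j\ge1$, always*
$$\Big|\sum_{e\in E_v\cap B_I}(\xi_e-\tfrac12)\Big|\le2b_j .$$

*(ii) The vectors $X(t)=\sum_{e\in B_{\le t}}(\xi_e-\frac12)z_e$ satisfy $\mathbb E\sum_{t=1}^m\|X(t)\|^2\le4rdnm$.*

**Lemma 5.** *After step 2 of CFB-Fold, $|E_v\cap B_t|\le\Delta/m+384r$ for all $v$ and $t$. The vectors $S(t)=z(B_{\le t})$ satisfy $\mathbb E\sum_{t=1}^m\|S(t)\|^2\le16rdnm$.*

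**Proof of Theorem 1:** If $\varepsilon\Delta<2000$, use CFB-Split. Then $R=\Delta\le2000\,\Gamma$, and Lemma 3 gives the claim.

Otherwise $\Gamma=1/\varepsilon$. Use CFB-Fold with a power of two $m$ such that $\varepsilon\Delta/2000<m\le\varepsilon\Delta/1000$. By Lemma 5 with $r=2$, every bin has maximum degree at most
$$D=\lfloor\Delta/m\rfloor+768\le2768\,\Gamma .$$
The two sides of the graph have equal size, so we can add edges with zero vectors to make each bin $D$-regular. Apply CFB-Split to each bin and delete the added edges. This gives $R=mD\le\Delta+768m\le(1+\varepsilon)\Delta$.

A prefix that ends $l$ rounds into bin $t$ has the sum
$$\left(1-\tfrac lD\right)S(t-1)+\tfrac lD\,S(t)+Y.\tag{2}$$
Given the bins, Lemma 3 shows that $\mathbb EY=0$ and $\mathbb E\|Y\|^2\le Cnd\log(2+D/d)$. Average over $t$ and $l$, using convexity, $S(0)=S(m)=0$ and Lemma 5. The expected herding cost is at most $32d+Cd\log(2+D/d)$, which proves the theorem. ∎

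**Proof of Theorem 2:** If $\Delta<r$, take $m=1$ and $D=\Delta$. Otherwise take a power of two with $\Delta/(2r)<m\le\Delta/r$, and $D=386r$. In both cases each block has at most $D\le386r$ examples in each bin, and $mD\le386\Delta$.

An example conflicts with at most $r(D-1)$ others in its bin. Greedy coloring therefore divides each bin into $rD$ rounds, some possibly empty. Hence $R=mrD\le386r\Delta$.

In a random order, the first $l$ rounds of a bin are a sample without replacement. So (2) holds with $rD$ in place of $D$, and with $\mathbb EY=0$ given the bins. The variance of such a sample sum is at most the sum of the squared norms of all the items. Since examples in a round have disjoint blocks,
$$\mathbb E\|Y\|^2\le\sum_{e\in B_t}\|z_e\|^2\le nD .$$
The expected herding cost is at most $16rd+386r$. ∎

**Proof of Lemma 2:** Start the walk at $\xi_e=D'/D$. At a given step, let $N>0$ be the number of floating edges and let $N_v$ be the number at $v$. At each $v$ with $N_v>0$, require that $y$ sum to zero over the edges at $v$. The sum of $\xi$ at $v$ then remains the integer $D'$, so $N_v\ne1$. We impose further constraints in two cases.

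- If $N_v\ge2d+2$, require $\sum_ey_ez_{e,v}=0$. There are then $d+1\le N_v/2$ constraints at $v$.
- If $2\le N_v\le2d+1$, apply Lemma 1 with $\kappa=3$ to the Gram matrix of the floating vectors $z_{e,v}$. This ensures $\|\sum_ey_ez_{e,v}\|^2\le3\sum_{e\ni v}y_e^2$. There are then at most $\lceil N_v/3\rceil\le N_v/2$ constraints at $v$.

In total there are at most $\sum_vN_v/2=N$ constraints. They are linearly dependent, because the degree constraints on the two sides of the graph have the same sum. Hence a nonzero direction exists.

The walk ends at the indicator of a $D'$-regular subgraph, and $\mathbb EX=0$. The vector $\sum_e\xi_ez_{e,v}$ does not move until $N_v\le2d+1$. By (W1) and (W2), $\mathbb E\|X_v\|^2\le\frac34\min\{D,2d+1\}$. ∎

**Proof of Lemma 3:** After $l$ levels of the recursion, the prefix sums are known at the boundaries between the pieces. Let $Y_l$ be their linear interpolation at $t$. Then $Y_0=\frac tDz(G)$, and the last term of the sequence is $z(M_{\le t})$.

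If $t$ is a boundary at level $l$, then $Y_{l+1}=Y_l$. Otherwise $Y_{l+1}-Y_l$ is the error $X$ from splitting the piece that contains $t$, times a deterministic number in $[0,1]$. Thus $(Y_l)$ is a martingale. A piece that is split at level $l$ has degree at most $\lceil D/2^l\rceil\le2D/2^l$. By Lemma 2, the second moment of each block of the total change is at most
$$\sum_{l\ge0}\min\{2D/2^l,\,3d\}\le Cd\log(2+D/d).\qquad∎$$

**Proof of Lemma 4:** Start at $\xi_e=1/2$ and run the walk in stages $t=1,\dots,m+1$, with $B_{m+1}=\emptyset$. In stage $t$, an example is *live* if it is floating and lies in $B_{\le t}$. Only live coordinates move. Let $N$ be their number. A stage $t\le m$ continues while $N>4n(d+1)$, and stage $m+1$ continues while $N>0$. We impose three sets of constraints on the direction $y$.

(a) If $t\le m$, require $\sum_ey_ez_e=0$, and $\sum_{e\in E_v}y_e=0$ for all $v$. These are $n(d+1)\le N/4$ constraints.

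(b) For each $v$ and each dyadic interval $I=\{t_1,\dots,t_2\}$ of level $j\ge1$ with $t_1\le t$, define
$$A_{v,I}=\begin{cases}E_v\cap B_{<t_1}&\text{if }t\le t_2,\\ E_v\cap B_I&\text{if }t>t_2.\end{cases}$$
If $A_{v,I}$ has more than $b_j$ live examples, require that $y$ sum to zero on it. For fixed $v$ and $j$, an example lies in at most two of these sets. The number of constraints is therefore at most $\sum_{j\ge1}2rN/b_j\le N/4$.

(c) Apply Lemma 1 with $\kappa=2$ to the form $Q_t(y)=\sum_{s<t}\|\sum_{e\in B_{\le s}}y_ez_e\|^2$ on the live coordinates. This gives fewer than $N/2$ constraints.

There are fewer than $N$ constraints in all, so a nonzero direction exists.

For (i), write $\chi(A)=\sum_{e\in A}(\xi_e-\frac12)$. By (a), $\chi(E_v\cap B_{<t_1})=0$ at the start of stage $t_1$. During stages $t_1,\dots,t_2$, constraint (b) keeps this sum fixed until the set has at most $b_j$ live examples. After that, the sum changes by at most $b_j$. At the end of stage $t_2$, (a) gives $\chi(E_v\cap B_{\le t_2})=0$, and so $|\chi(E_v\cap B_I)|\le b_j$. By (b) again, this last sum changes by at most $b_j$ in all later stages together.

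For (ii), regard $X(s)$ as a function of the current $\xi$. By (a), it is zero at the end of stage $s$. By (W1), (c) and $\|z_e\|^2\le r$,
$$\mathbb E\sum_{s=1}^m\|X(s)\|^2\le2r\sum_{s=1}^m\mathbb E\sum_{e\in B_{\le s}}\ \sum_{\text{steps after stage }s}(\text{increment of }\xi_e)^2 .$$
At most $4n(d+1)$ examples of $B_{\le s}$ are floating at the end of stage $s$. By (W2), the right side is at most $2rmn(d+1)\le4rdnm$. ∎

**Proof of Lemma 5:** Let $\omega_j$ be the maximum of $\big||E_v\cap B_I|-2^j\Delta/m\big|$ over all $v$ and all dyadic $I$ of level $j$. Always $\omega_J=0$.

For $j<J$, the examples in a new dyadic interval of level $j$ form a set $B_I\cap P$ or $B_I\setminus P$, where $I$ is an old dyadic interval of level $j+1$. Lemma 4(i) gives $\omega'_j\le\omega_{j+1}/2+2b_{j+1}$. After $J$ folds,
$$\omega_0\le\sum_{j\ge1}2^{1-j}\cdot2b_j=64r\sum_{j\ge1}j^22^{-j}=384r .$$

Since $z(E)=0$, one fold gives, for $0\le t\le m/2$,
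$$S'(t)=\tfrac12S(2t)+X(2t),\qquad S'(m-t)=-\tfrac12S(2t)+X(2t).$$
By the parallelogram law,
$$\sum_{t=1}^m\|S'(t)\|^2\le\frac12\sum_{t=1}^m\|S(t)\|^2+2\sum_{t=1}^m\|X(t)\|^2 .$$
Initially every $S(t)$ is zero. By Lemma 4(ii) and induction, the expected sum never exceeds $16rdnm$. ∎

### A.3 Convergence of Algorithm 1

For any family $(y_e)$ and any $A\subseteq E$, the Cauchy–Schwarz inequality in each block gives
$$\Big\|\sum_{e\in A}y_e\Big\|^2\le\Delta\sum_{e\in E}\|y_e\|^2.\tag{3}$$
Applied to differences of gradients, (3) shows that $F$ is $L$-smooth. Let $G_k=\|\nabla F(x^{k-1})\|$.

**Lemma 6.** *If $h_k\le\bar h$ for all $k$, then $\delta_k\le\delta_{k-1}-\frac{h_k}{4n}G_k^2+\nu h_k^3$.*

**Proof of Theorem 3:** For (a), sum Lemma 6 with the constant step $h$. This gives
$$\frac1{nK}\sum_{k=1}^KG_k^2\le\frac{4\delta_0}{hK}+4\nu h^2\le\frac{4\delta_0}{\bar hK}+8\left(\frac{\nu\delta_0^2}{K^2}\right)^{1/3},$$
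which is the stated bound.

For (b), Assumption 3 gives $\delta_k\le(1-\mu h_k/2)\delta_{k-1}+\nu h_k^3$. We claim that
$$\delta_k\le\delta_0\prod_{i\le k}\left(1-\frac{\mu h_i}2\right)+\frac{4\nu}\mu h_{k+1}^2 .$$
This holds for $k=0$. The induction step needs $h_k^2(1-\mu h_k/4)\le h_{k+1}^2$. With $s=8/(\mu h_k)$, this follows from $h_{k+1}/h_k\ge s/(s+1)$ and $(s/(s+1))^2\ge1-2/s$.

The first $\lceil K/2\rceil$ steps equal $\bar h$, so the product at $k=K$ is at most $e^{-\mu\bar hK/4}$. Finally, $h_{K+1}\le16/(\mu K)$. ∎

**Proof of Lemma 6:** For the iterates $x_0,\dots,x_R$ of epoch $k$, define
$$U_k^2=\frac{L^2}\Delta\sum_{t<R}\|x_t-x_0\|^2,\qquad W_k^2=\frac{L^2}\Delta\sum_{t<R}\|x_t-x_R\|^2,$$
and put $W_0=0$. Let $g_e^k$ be the gradient computed for $e$ in epoch $k$, with $g_e^0=\nabla f_e(x^0)$. The examples in a round have disjoint blocks, so smoothness gives
$$\sum_e\|g_e^k-\nabla f_e(x_0)\|^2\le\Delta U_k^2,\qquad\sum_e\|g_e^{k-1}-\nabla f_e(x_0)\|^2\le\Delta W_{k-1}^2.\tag{4}$$
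By (3) and (4),
$$\|x_R-x_0+h_k\nabla F(x_0)\|\le h_kU_k.\tag{5}$$

Centering the family $(\nabla f_e(x_0))$ gives $a_{e,v}=\nabla_vf_e(x_0)-\nabla_vF(x_0)$. By Assumption 2, both Clip and Center fix $a$. Both operations are nonexpansive, so the family $z$ used in epoch $k$ satisfies $\sum_e\|z_e-a_e\|^2\le\Delta W_{k-1}^2$. For $v\in V_e$, write
$$g^k_{e,v}=z_{e,v}+\nabla_vF(x_0)+\big(g^k_{e,v}-\nabla_vf_e(x_0)\big)+(a_{e,v}-z_{e,v}).$$
Summing over $M_{\le t}$ and using (3), we obtain
$$\|x_t-x_0\|\le\eta_k\|z(M_{\le t})\|+h_k(G_k+U_k+W_{k-1}).$$

Put $\tau=2\sigma\sqrt{nH}/\Delta$, $p_k=\tau+G_k$ and $q_k=\sqrt\rho Lh_k\le1/8$. Taking the root mean square over $t$ gives
$$U_k\le q_k(p_k+U_k+W_{k-1}).\tag{6}$$
From (5), the triangle inequality and the smoothness of $F$,
$$W_k\le U_k+q_k(G_k+U_k),\qquad p_{k+1}\ge p_k-q_k(G_k+U_k).\tag{7}$$

We show by induction that $W_{k-1}\le p_k/2$. This holds for $k=1$. If it holds for $k$, then (6) gives $U_k\le2q_kp_k\le p_k/4$. By (7), $W_k\le\frac{13}{32}p_k$ and $p_{k+1}\ge\frac{27}{32}p_k$, which completes the induction.

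It follows that $U_k^2\le8q_k^2\tau^2+G_k^2/8$. Since $Lh_k\le1$, smoothness and (5) give
$$F(x_R)\le F(x_0)-\frac{h_k}2G_k^2+\frac{h_k}2U_k^2\le F(x_0)-\frac{h_k}4G_k^2+4h_kq_k^2\tau^2 .$$
The last term equals $n\nu h_k^3$. ∎

### A.4 Cost of Parallelism and Advantage over Oblivious Schedules

We use the following result.

**Halász's theorem [10].** *There is a constant $c_0>0$ such that every set $\mathcal X$ of $m$ points in $[0,1]^2$ satisfies*
$$\int_0^1\!\!\int_0^1\big|\,|\mathcal X\cap([0,x)\times[0,y))|-mxy\,\big|\,dx\,dy\ge c_0\sqrt{\log m}.$$

**The graph.** In this section let
$$m=\max\left\{1,\left\lfloor\min\left\{\frac\Delta4,\frac1{2\sqrt\varepsilon}\right\}\right\rfloor\right\},\qquad\Delta_i=\left\lfloor\frac{i\Delta}m\right\rfloor .$$
The left blocks are $u_1,\dots,u_m$, and the right blocks are $v_1,\dots,v_{m-1}$ and $v_*$. Thus $n=2m$. Join $u_i$

- to $v_{i-1}$ by $\Delta_{i-1}$ edges,
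- to $v_*$ by $\Delta_i-\Delta_{i-1}$ edges,
- to $v_i$ by $\Delta-\Delta_i$ edges.

The first group is empty for $i=1$, and the last is empty for $i=m$. The graph is $\Delta$-regular. Let $A_i$ be the set of $\Delta_i$ edges in the first two groups.

A perfect matching joins $v_*$ to some $u_\theta$. Removing $u_\theta$ from the path $u_1v_1u_2\cdots u_m$ forces all other pairs. The block $u_i$ is matched to $v_i$ for $i<\theta$, and to $v_{i-1}$ for $i>\theta$. Hence
$$\text{the matching edge at }u_i\text{ lies in }A_i\iff\theta\le i.\tag{8}$$

**The losses.** Let $A_i'$ be any set of $\lfloor\Delta/2\rfloor$ edges at $u_i$. For an edge $e$ at $u_i$, set
$$\zeta_e=\mathbf 1[e\in A_i]-\frac{|A_i|}\Delta,\qquad\zeta'_e=\mathbf 1[e\in A'_i]-\frac{|A'_i|}\Delta .$$
Both signals sum to zero at $u_i$, and $|\zeta_e'|\ge1/3$.

Let $\varphi(a)=a^2-a|a|/2$. Its derivative $\varphi'(a)=2a-|a|$ has slopes $1$ and $3$. Let $\Phi$ be the sum of $\varphi$ over the four coordinates of a block. For an edge $e$ between $u_i$ and $v$, define
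$$f_e(x)=\Phi(x_{u_i})+\Phi(x_v)+\big\langle(\zeta_e,-\zeta_e,\zeta'_e,-\zeta'_e),\,x_{u_i}\big\rangle .$$
Then $F(x)=\sum_{v\in V}\Phi(x_v)\ge\|x\|^2/2$ and $F^*=0$. The assumptions hold with $L=3$, $\mu=1$ and $\sigma=2$. Start the left blocks at $(0,0,1,1)$ and the right blocks at zero, so that $\delta_0=1/2$.

**Channels.** Each left block has two *channels*. The first consists of coordinates 1 and 2, with signal $\zeta$. The second consists of coordinates 3 and 4, with signal $\zeta'$.

Fix an epoch and a channel. Let $(a_j,b_j)$ be its value after $j$ updates of its block, and let $s_j=a_j+b_j$. Let $Z(j)$ be the sum of its first $j$ signals. The *spread* of the channel is
$$\lambda=\min_{\alpha\in\mathbb R}\frac1\Delta\sum_{j=0}^{\Delta-1}|Z(j)-\alpha| .$$
Pairing consecutive indices shows that a second channel always has $\lambda\ge\lfloor\Delta/2\rfloor/(3\Delta)\ge1/9$.

**Lemma 7.** *Let $\eta\in[0,1/3]$, $h=\eta\Delta$ and $s_0\ge0$. Then $s_\Delta\ge0$, and the following hold.*

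*(i) If $h\le1/4$, then $s_\Delta\ge(1-2h)s_0+h^2\lambda/(4\Delta)$.*

*(ii) If $h>1/4$, then a second channel has $s_\Delta\ge1/(720\Delta)$.*

**Lemma 8.** *For every schedule with $R\le(1+\varepsilon)\Delta$, the spreads $\lambda_i$ of the first channels satisfy*
$$\frac1m\sum_{i=1}^m\lambda_i\ge\frac{c_0\sqrt{\log m}-3}4 .$$

**Proof of Theorem 4:** Let $\Psi(x)$ be the sum of all coordinates of the left blocks, divided by $m$. By Cauchy–Schwarz,
$$\Psi(x)^2\le\frac4m\|x\|^2\le16\,\delta(x).\tag{9}$$
Put $\Lambda=\frac19+\frac14(c_0\sqrt{\log m}-3)_+$. Since $m\ge\lfloor\sqrt\Gamma/4\rfloor$, we have $\Lambda^2\ge c\log(2+\Gamma)$.

Write $\Psi_k=\Psi(x^k)$. All channel sums stay nonnegative, so Lemmas 7 and 8 give
$$\Psi_k\ge\begin{cases}(1-2h_k)\Psi_{k-1}+\dfrac{h_k^2\Lambda}{4\Delta}&\text{if }h_k\le1/4,\\[2mm]\dfrac1{720\Delta}&\text{if }h_k>1/4.\end{cases}\tag{10}$$
We claim that
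$$\Psi_k\ge\psi_k:=\frac{\Lambda}{720\Delta(k+\Lambda)} .$$
This holds for $k=0$, because $\Psi_0=2$. It also holds whenever $h_k>1/4$. Otherwise, insert the induction hypothesis in (10) and minimize over $h_k\in\mathbb R$. This gives
$$\Psi_k\ge\psi_{k-1}-\frac{4\Delta\psi_{k-1}^2}\Lambda=\psi_{k-1}\left(1-\frac1{180(k-1+\Lambda)}\right)\ge\psi_{k-1}\left(1-\frac1{k+\Lambda}\right)=\psi_k .$$
The last inequality uses $\Lambda\ge1/9$.

Since $\Psi$ is linear and $\psi_k$ decreases,
$$\Psi(\hat x)\ge\psi_K\ge\frac{\min\{\Lambda,K\}}{1440\Delta K}.$$
The theorem now follows from (9). ∎

**Proof of Theorem 5:** Use the same losses on the given graph, with $m=n/2$ and $\zeta=0$. Draw each $A'_i$ uniformly among the sets of $l=\lfloor\Delta/2\rfloor$ edges at $u_i$. Condition on the schedules and step sizes, which are independent of these sets.

Fix an epoch, a second channel, and $0\le j<l$. Pair the positions $j+1,\dots,j+l$ with $l$ other positions. Let $Y$ count the pairs that contain exactly one element of $A_i'$. Then
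$$\mathbb EY=l\cdot\frac{2l(\Delta-l)}{\Delta(\Delta-1)}\ge\frac l2 .$$
Condition on the number of elements of $A'_i$ in each pair. Then $Z(j+l)-Z(j)$ is a constant plus half the sum of $Y$ independent uniform signs. By symmetry and Khintchine's inequality, its expected absolute value is at least $\sqrt{Y/8}\ge Y/\sqrt{8l}$. Hence $\mathbb E|Z(j+l)-Z(j)|\ge\sqrt{l/32}$.

By the triangle inequality, $\sum_{j<l}|Z(j+l)-Z(j)|\le\Delta\lambda$. So $\mathbb E\lambda\ge c\sqrt\Delta$. Taking expectations in Lemma 7, we find that $\mathbb E\Psi_k$ satisfies (10) with $\Lambda=\max\{1/9,c\sqrt\Delta\}$. The induction above, (9) and Jensen's inequality give the bound on average over the sets $A_i'$ and the randomness of the method. Some fixed choice of the sets does at least as badly as this average. ∎

**Proof of Lemma 7:** The signals cancel in the sum of the two coordinates, so
$$s_{j+1}=(1-2\eta)s_j+\eta(|a_j|+|b_j|).$$
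With $\beta=1-2\eta\in[1/3,1]$, this gives
$$s_\Delta\ge\beta^\Delta s_0+\eta\sum_{j<\Delta}\beta^{\Delta-1-j}|a_j|\ge0.\tag{11}$$

For (i), we may assume $\eta>0$. The updates give $\eta Z(j)-a_0=-a_j-\eta\sum_{i<j}\varphi'(a_i)$. Take $\alpha=a_0/\eta$ in the definition of the spread, and use $|\varphi'(a)|\le3|a|$. Then
$$\eta\Delta\lambda\le(1+3h)\sum_{j<\Delta}|a_j|\le2\sum_{j<\Delta}|a_j| .$$
Also $\beta^\Delta\ge1-2h\ge1/2$. Substituting both bounds in (11) proves (i).

For (ii), note that $|a-\eta\varphi'(a)|\le|a|$. Since $|\zeta'_e|\ge1/3$, it follows that $|a_j|+|a_{j+1}|\ge\eta/3$. By (11),
$$s_\Delta\ge\frac\eta2\sum_{j=0}^{\Delta-2}\beta^{\Delta-1-j}(|a_j|+|a_{j+1}|)\ge\frac{\eta\,\beta(1-\beta^{\Delta-1})}{12}.$$
Here $\beta^{\Delta-1}\le e^{-h}\le4/5$. Therefore $s_\Delta\ge\eta/180\ge1/(720\Delta)$. ∎

**Proof of Lemma 8:** The claim is trivial for $m=1$. Otherwise $m\le\Delta/4$ and $m^2\varepsilon\le1/4$.

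Each left block is idle in $R-\Delta\le\varepsilon\Delta$ rounds. So at most $m\varepsilon\Delta$ rounds fail to be perfect matchings. Call $t\in\{0,\dots,R-m\}$ *good* if rounds $t+1,\dots,t+m$ are all perfect matchings. The number of good $t$ is at least $\Delta-m-m^2\varepsilon\Delta\ge\Delta/2$.

Fix a good $t$. Let $\theta_l$ be the index in (8) for round $t+l$, and consider the $m$ points
$$\mathcal X=\{(l/m,\ \theta_l/m):1\le l\le m\}.$$
Let $0\le l,i<m$, $x\in(\frac lm,\frac{l+1}m]$ and $y\in(\frac im,\frac{i+1}m]$. The box $[0,x)\times[0,y)$ contains
$$N(l,i)=|\{1\le l'\le l:\theta_{l'}\le i\}|$$
of these points. Moreover,
$$\left|mxy-\frac{l\Delta_i}\Delta\right|\le\frac{l+i+1}m+\frac l\Delta\le3 .$$

Let $j_i(t)$ be the number of updates of $u_i$ in rounds $1,\dots,t$, and let $Z_i$ be the prefix sum of its first channel. By (8), for $i\ge1$,
$$N(l,i)-\frac{l\Delta_i}\Delta=Z_i(j_i(t)+l)-Z_i(j_i(t)).$$
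For $i=0$ the left side is zero. Halász's theorem therefore gives
$$\frac1{m^2}\sum_{i=1}^m\sum_{l=0}^{m-1}\big|Z_i(j_i(t)+l)-Z_i(j_i(t))\big|\ge c_0\sqrt{\log m}-3.\tag{12}$$

For good $t$, the block $u_i$ is updated in each of the next $m$ rounds. So the map $t\mapsto j_i(t)$ is injective on good $t$, and $j_i(t)+l\le\Delta-1$. By the triangle inequality, for fixed $i$ and $l$,
$$\sum_{t\text{ good}}\big|Z_i(j_i(t)+l)-Z_i(j_i(t))\big|\le2\Delta\lambda_i .$$
We may assume that the right side of (12) is positive. Summing (12) over the at least $\Delta/2$ good values of $t$ proves the lemma. ∎
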